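# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF THE BROYDEN CLASS WITH EXACT LINE SEARCHES ON CONVEX-OVER-AFFINE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far convexity can be relaxed in the convergence theory of quasi-Newton methods. The objective is $f=F/h$, where $F$ is convex and $C^2$, $h$ is affine and positive, and the initial level set is compact. Let $\Gamma$ be the ratio of the extreme values of $h$ on this set, and let
$$\Gamma_*=1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots.$$
If $\Gamma<\Gamma_*$, every method of the restricted Broyden class with exact line searches drives $f$ to its minimum. The constant is best possible. For every bound on $\Gamma$ that exceeds $\Gamma_*$, and every finite $r$, there is a $C^r$ example in sufficiently high dimension on which all these methods have gradients bounded away from zero. Its steps can be made to satisfy the Wolfe conditions for any given sufficient decrease parameter below $1/\Gamma_*$. Hence the theorems of Powell and of Byrd, Nocedal and Yuan do not extend to this class of pseudoconvex functions.

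**Key words.** quasi-Newton methods, global convergence, pseudoconvex functions, fractional programming

**AMS(MOS) subject classifications.** 65K05, 90C32, 90C53

## 1. Introduction

The classical global convergence theorems for quasi-Newton methods assume a convex objective function. Here we embed the convex problems in a larger family, indexed by one number, and find the value at which convergence with exact line searches is lost.

The methods have the form
$$x_{k+1}=x_k-\lambda_kB_k^{-1}g_k, \tag{1.1}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T, \tag{1.2}$$
where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $v_k=y_k/y_k^Ts_k-B_ks_k/s_k^TB_ks_k$. The restricted Broyden class is given by $\phi_k\in[0,1]$, with BFGS at $0$ and DFP at $1$. The line search is *exact* if $\lambda_k$ minimizes $f$ along the ray. With $f_k=f(x_k)$, the Wolfe conditions are
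$$f_{k+1}\le f_k+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k,\qquad 0<\alpha<\beta<1. \tag{1.3}$$

For convex functions, Powell (1971), (1972) established convergence of DFP with exact searches. By Dixon (1972), this covers the whole class. Under (1.3), convergence was proved for BFGS by Powell (1976), and for $\phi\in[0,1)$ by Byrd, Nocedal and Yuan (1987). These authors left open both the DFP case and the possibility of weakening convexity. Liu, Wang, Wen, Zhang and Yuan (2026) have shown that DFP can fail.

Convexity cannot simply be dropped. Dai (2002) gave a counterexample for Wolfe steps, building on Powell (1984). Examples with exact searches are due to Mascarenhas (2004), (2014) and Dai (2013), and Diao (2026) covers all Wolfe parameters. To our knowledge, none of these functions has been shown to have convex level sets, and the examples do not say how much nonconvexity is needed. Positive results for exact searches without convexity assume that the iterates converge (Pu and Yu (1990)) or that there are two variables (Powell (2000)).

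We consider the objective functions of fractional programming,
$$f=F/h\quad\text{on }\Omega=\{x:h(x)>0\},\qquad F\text{ convex},\ h\text{ affine}. \tag{1.4}$$
For fixed $x$, the convex function $F-f(x)h$ vanishes at $x$ and has gradient $h(x)\nabla f(x)$ there. Thus
$$(f(z)-f(x))\,h(z)\ge h(x)\,\nabla f(x)^T(z-x). \tag{1.5}$$
In particular $f$ is pseudoconvex: its level sets are convex, and a stationary point on any line is a global minimizer on that line. Let $\Gamma$ be the ratio of the largest to the smallest value of $h$ on the initial level set. Convex problems have $\Gamma=1$.

We show that, with exact searches and a compact level set, the critical value of $\Gamma$ is the unique root $\Gamma_*>1$ of
$$(\Gamma-1)(1-\Gamma^{-3})=3(1+\Gamma^{-1})^2. \tag{1.6}$$
This root satisfies $\Gamma_*+\Gamma_*^{-1}=2+2\sqrt3$. Below it the restricted Broyden class converges in every dimension (Theorem 4.1). Above it all members of the class can fail together, in sufficiently high dimension, with steps that satisfy (1.3) for any given $\alpha<1/\Gamma_*=0.1895\ldots$ (Theorem 6.1). The steplengths in the example are the exact ones, not unit steplengths.

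In §2 we describe the geometry of one exact step. Convergence is proved in §§3 and 4. In §5 we construct a failing sequence, and in §6 an objective function that generates it.

## 2. Preliminaries

**ASSUMPTION 2.1.** *The function $f$ has the form* (1.4), *with $F$ convex and twice continuously differentiable on $\mathbf R^n$. The level set $D=\{x\in\Omega:f(x)\le f(x_1)\}$ is compact.*

We put $\Gamma(D)=\max_Dh/\min_Dh$ and write $\Delta$ for the forward difference in $k$. Let
$$\delta_k=-g_k^Ts_k,\qquad d_k=s_k/\delta_k,\qquad p_k=d_k^TB_kd_k.$$
Then $g_k^Td_k=-1$ and $B_kd_k=-p_kg_k$. An exact search gives $g_{k+1}^Td_k=0$, and the BFGS update becomes
$$B_{k+1}=\widehat B_k+\frac{y_ky_k^T}{\delta_k},\qquad \widehat B_k=B_k-p_kg_kg_k^T\succeq0,\qquad \widehat B_kd_k=0. \tag{2.1}$$

Also $v_k=g_{k+1}/\delta_k$. Adding a nonnegative multiple of $g_{k+1}g_{k+1}^T$ to $B_{k+1}$ changes neither $d_{k+1}$ nor $\widehat B_{k+1}$. The iterates are therefore independent of the $\phi_k$, which is Dixon's theorem, and we treat only BFGS from now on.

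Let $E_k=\{v:g_k^Tv=0\}$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ induced by $B_k$. The Euclidean space $E_k$, the vector $d_k\notin E_k$ and the number $p_k>0$ together determine $g_k$ and $B_k$. We write $E_k\ominus u$ for the orthogonal complement of $u$ in $E_k$.

**LEMMA 2.1.** *After an exact step, $u_k=d_{k+1}-d_k$ belongs to $E_k$, and*
$$p_{k+1}=|u_k|^2,\qquad E_{k+1}=(E_k\ominus u_k)\oplus\mathbf Rd_k. \tag{2.2}$$
*The sum is orthogonal, the first summand keeps its inner product, and $|d_k|^2=1/\delta_k$ in $E_{k+1}$. Moreover*
$$g_{k+1}^Tv=-\langle u_k,v\rangle/p_{k+1}\qquad(v\in E_k). \tag{2.3}$$
*Conversely, for any $\delta_k>0$ and nonzero $u_k\in E_k$, these rules define $g_{k+1}$ and $B_{k+1}$ satisfying $g_{k+1}^Td_k=0$ and* (2.1).

*Proof.* The secant equation gives $y_k^Td_{k+1}=-p_{k+1}g_{k+1}^Ts_k=0$, so $u_k\in E_k$. Then $\widehat B_ku_k=B_{k+1}d_{k+1}=-p_{k+1}g_{k+1}$, which proves (2.3). Hence $|u_k|^2=p_{k+1}$ and $E_k\ominus u_k=E_k\cap E_{k+1}$. The other assertions follow from (2.1).

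For the converse write $v=t_1d_k+t_2u_k+w$ with $w\in E_k\ominus u_k$. Then $g_k^Tv=-t_1$, $g_{k+1}^Tv=-t_2$ and
$$v^T(B_{k+1}-B_k)v=(t_1-t_2)^2/\delta_k-p_kt_1^2,$$
which is (2.1). □

Let $a=\nabla h$, and define
$$h_k=h(x_k),\qquad\gamma_k=1/h_k,\qquad J_k=a^Td_k,\qquad G_k=h_kg_k=\nabla F(x_k)-f_ka.$$
Thus $\Delta h_k=\delta_kJ_k$. Let $A_k\in E_k$ represent the form $v\mapsto a^Tv$ on $E_k$, and let $\kappa_k=|A_k|^2$. By Lemma 2.1,
$$A_{k+1}=A_k-\frac{\Delta J_k}{p_{k+1}}u_k+\delta_kJ_kd_k,\qquad \kappa_{k+1}=\kappa_k-\frac{(\Delta J_k)^2}{p_{k+1}}+\delta_kJ_k^2. \tag{2.4}$$
The analysis compares four sums:
$$P_K=\sum_{k=1}^K\gamma_k^2p_k,\quad X_K=\sum_{k=1}^K\frac{(\Delta\gamma_k)^2}{\delta_k},\quad Y_K=\sum_{k=1}^K\delta_kJ_k^2,\quad V_K=\sum_{k=1}^K\gamma_{k+1}|\Delta J_k|.$$

## 3. A substitute for the trace inequality

In this section Assumption 2.1 holds, the searches are exact, and we suppose that $\lim f_k>\min f$. Subtracting a multiple of $h$ from $F$, we arrange that $\lim f_k=0$. The set $D_0=\{x\in\Omega:f(x)\le0\}$ is compact and convex, $F<0$ in its nonempty interior, and the iterates approach $\partial D_0$. We use the standard bound
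$$F(x)-F(z)-\nabla F(z)^T(x-z)\ge c_0\|\nabla F(x)-\nabla F(z)\|^2\qquad(x,z\in D), \tag{3.1}$$
where $c_0>0$.

**LEMMA 3.1.** *We have $(P_K+X_K)/K\to\infty$, and*
$$y_k/\sqrt{\delta_k}=(\Delta\gamma_k/\sqrt{\delta_k})\,G_{k+1}+O(1). \tag{3.2}$$

*Proof.* For $x=x_k$ and $z=x_{k+1}$, the left side of (3.1) equals $(f_k-f_{k+1})h_k$. Hence $\|\Delta G_k\|^2=O(f_k-f_{k+1})$. This tends to zero, and it is $O(\delta_k)$ by (1.5). Now $y_k=\Delta\gamma_kG_{k+1}+\gamma_k\Delta G_k$ gives (3.2), and $h_k\delta_k=\Delta G_k^Ts_k$ gives $\delta_k\to0$.

The rest is the trace and determinant argument of Powell (1976). Suppose that $P_K+X_K=O(K)$ along a subsequence. There $\operatorname{Tr}B_{K+1}=O(K)$, and the geometric mean of $p_1,\dots,p_K$ is bounded. Since $\det B_{K+1}=\det B_1/\prod_{k\le K}p_k\delta_k$, the geometric mean of $\delta_1,\dots,\delta_K$ is bounded away from zero. This contradicts $\delta_k\to0$. □

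Each update thus removes $\gamma_k^2p_kG_kG_k^T$ and adds approximately $((\Delta\gamma_k)^2/\delta_k)G_kG_k^T$. The trace compares the totals of these coefficients only with the weights $\|G_k\|^2$, which would make the threshold depend on $F$. The next lemma removes the weights. The idea is that a large term $GG^T$ in the matrix confines the iterates to a supporting hyperplane of $D_0$, so it can be removed only with the same vector $G$.

**LEMMA 3.2.** *We have $X_K\to\infty$ and $P_{K+1}\le(1+o(1))X_K$.*

*Proof. Step 1: continuous time.* By Lemma 3.1 there are positive $L_k\to\infty$ with $\sum_{k\le K}L_k=o(P_K+X_K)$. Replace iteration $k$ by two consecutive time intervals, on each of which $B(t)$ is affine.

- The first has length $\gamma_k^2p_k$. On it $B$ moves from $B_k$ to $\widehat B_k$, and we set $x(t)=x_k$ and $c(t)=-1$.
- The second has length $(\Delta\gamma_k)^2/\delta_k+L_k$. On it $B$ moves from $\widehat B_k$ to $B_{k+1}$, and $x(t)=x_{k+1}$. Here $c(t)\in[0,1]$ is the constant with integral $(\Delta\gamma_k)^2/\delta_k$.

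Write $G=\nabla F(x)$. By (2.1) and (3.2), the product $Bx$ is continuous and
$$B\succeq0,\qquad (Bx)'=B'x,\qquad B'=c\,GG^T+o(1)\quad(t\to\infty). \tag{3.3}$$
It suffices to prove that $\liminf T^{-1}\int_0^Tc\,dt\ge0$. Indeed this gives $X_K-P_{K+1}\ge-o(X_K+P_{K+1})$.

*Step 2: an induction.* Let $\mu_1(t)\ge\dots\ge\mu_n(t)$ be the eigenvalues of $B(t)$. Call a sequence of intervals $[t_\nu,t_\nu+T_\nu]$, with $t_\nu\to\infty$, *admissible of order $j$* if the following hold.

- The $j$ largest eigenvalues of $B(t_\nu)/T_\nu$ tend to infinity, and the others tend to zero.
- The spectral subspace of the latter eigenvalues converges to a subspace $U$.
- $x(t_\nu)\to\bar x$, and $\bar x+U$ meets the interior of $D_0$.

We claim that for every admissible sequence and every continuous $w:\mathbf R^n\to[0,1]$,
$$\liminf_{\nu}\frac1{T_\nu}\int_{t_\nu}^{t_\nu+T_\nu}c\,w(G)\,dt\ge0. \tag{3.4}$$
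The case $j=0$, $w=1$, with $t_\nu$ growing slowly compared with $T_\nu$, proves the lemma.

Order $n$ cannot occur, because $\bar x\in\partial D_0$. Assume (3.4) for all orders greater than $j$. Suppose that along a sequence of order $j$ the averages in (3.4) are at most $-3\epsilon<0$.

We need one fact from linear algebra. Let positive semidefinite $2\times2$ block matrices have bounded off-diagonal blocks, a first diagonal block tending to $M$, and a second diagonal block whose eigenvalues all tend to infinity. Then their bounded eigenvalues, and the associated spectral subspaces, converge to those of $M$. This holds because $(I+\,\cdot\,)^{-1}$ tends to $\operatorname{diag}((I+M)^{-1},0)$.

By (3.3), both $B(t)-B(t_\nu)$ and $B(t_\nu)(x(t)-x(t_\nu))$ are $O(T_\nu)$ on our intervals. Hence, uniformly on them, $x(t)$ approaches $(\bar x+U)\cap\partial D_0$, and the spectral subspace $U(t)$ of $\mu_{j+1}(t),\dots,\mu_n(t)$ tends to $U$. Let $\Pi$ be the orthogonal projector onto $U$. Since $F$ is negative somewhere on $\bar x+U$, there is $\sigma>0$ with $\|\Pi\nabla F\|>\sigma$ on $(\bar x+U)\cap\partial D_0$.

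*Step 3: shortening the intervals.* Let $t''$ minimize $\int_{t_\nu}^t(cw+2\epsilon)$ over the $\nu$th interval. Then $t''-t_\nu\ge\epsilon T_\nu$, and
$$\int_t^{t''}cw\le-2\epsilon(t''-t)\qquad(t_\nu\le t\le t'').$$
For large $\nu$ the inequality
$$\mu_{j+1}(t)\le\epsilon\sigma^2(t''-t)/n$$
holds at $t=t_\nu$. It fails just to the left of $t''$. There $c<0$, so $B(t)\succeq(t''-t)G_kG_k^T$, and testing on $U(t)$ gives $\mu_{j+1}(t)\ge\sigma^2(t''-t)$. Let $t'<t''$ be the last time at which it holds. Put $T=t''-t'$ and $t=t'+\tau T$, with $0\le\tau\le1$.

*Step 4: passage to a limit.* Let $\Pi_\nu$ project onto $U(t')$. The functions
$$\Pi_\nu B\Pi_\nu/T\qquad\text{and}\qquad\Pi_\nu B(x-x(t'))/T$$
are uniformly bounded and uniformly Lipschitz in $\tau$. Pass to a subsequence along which they converge uniformly, to $M(\tau)$ and $z(\tau)$. We regard $M$ as an operator on $U$. We may also assume that $x(t')$ converges, and we rename its limit $\bar x$; the set $\bar x+U$ is unchanged. Finally, we may assume that the signed measures $\varphi\mapsto\int_0^1c\,\varphi(\tau,x)\,d\tau$ converge weakly. As $|c|\le1$, the limit has the form $\varrho_\tau(dx)\,d\tau$.

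As in Step 2, $(I-\Pi_\nu)(x-x(t'))\to0$ and $\Pi_\nu B(I-\Pi_\nu)=O(T)$. Therefore every limit of points $x$, taken at times tending to $\tau$, lies in $S(\tau)\cap\partial D_0$, where
$$S(\tau)=\{x\in\bar x+U:M(\tau)(x-\bar x)=z(\tau)\}.$$
For almost every $\tau$, this intersection carries $\varrho_\tau$, and
$$M'=\int\Pi GG^T\Pi\,d\varrho_\tau,\qquad z'=\int\Pi GG^T(x-\bar x)\,d\varrho_\tau.$$
Put $\bar w(\tau)=\int w(G)\,d\varrho_\tau$. By Step 3,
$$\int_0^1\bar w\le-2\epsilon,\qquad\operatorname{Tr}M(0)\le\epsilon\sigma^2,\qquad M(\tau)\ne0\quad(\tau<1). \tag{3.5}$$

*Step 5: two kinds of times.* Suppose that $0<\tau<1$ and that $S(\tau)$ meets the interior of $D_0$. Take the rescaled intervals $[\tau,\tau+1/i]$, with $\nu=\nu(i)$ growing fast enough. A subsequence of them is admissible of order $j+\operatorname{rank}M(\tau)>j$. Apply the induction hypothesis and Lebesgue differentiation to a countable dense set of weights. It follows that, for almost every such $\tau$, the image of $\varrho_\tau$ under $\nabla F$ is a nonnegative measure.

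Since $M\succeq0$, we have $v^TM'v=0$ for $v\in\ker M$ wherever $M$ is differentiable. At no point of $S(\tau)\cap\partial D_0$ is $G$ orthogonal to $\ker M$. So the image measure is zero. On $\partial D_0$, the number $G^Tx=\max_{v\in D_0}G^Tv$ is a continuous function of $G$. We conclude that
$$M'=0,\qquad z'=0,\qquad\bar w=0. \tag{3.6}$$

Suppose instead that $S(\tau)$ misses the interior of $D_0$. Then $S(\tau)\cap\partial D_0$ consists of the minimizers of $F$ on $S(\tau)$. By (3.1) they share one gradient $G$. The vector $q=\Pi G$ lies in the range of $M$, and $\|q\|>\sigma$. If $\bar c$ is the total mass of $\varrho_\tau$, then for almost every such $\tau$,
$$M'=\bar c\,qq^T,\qquad z'=M'(x-\bar x)\ \text{ for all }x\in S(\tau),\qquad\bar w=\bar c\,w(G). \tag{3.7}$$

*Step 6: the contradiction.* Consider any Lipschitz pair $(M,z)$ with $M\succeq0$ and $S(\tau)\ne\emptyset$. Suppose that almost every time either satisfies (3.6) or is of the second kind and satisfies (3.7). We show that
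$$\int_0^1\bar w\ge-\operatorname{Tr}M(0)/\sigma^2, \tag{3.8}$$
which contradicts (3.5). We use induction on the maximal rank of $M$. If it is zero, only (3.6) is possible.

Otherwise let $I$ be a component of the relatively open set where the rank is maximal. On $I$ the rank is constant and $M'$ annihilates $\ker M$, so the range of $M$ is constant. Differentiating $M(M^+z)=z$, where $M^+$ is the pseudoinverse, shows that $M^+z$ is constant. Thus $S$ is constant on $I$.

If (3.6) holds almost everywhere on $I$, then $I=[0,1]$ and we are done. If not, $G$ and $q$ are constant on $I$, and
$$M=L+b(\tau)qq^T,\qquad \bar w=w(G)\,b'.$$
Here $L\succeq0$ is constant and has rank one less than $M$. We have $b>0$ on $I$, and $b=0$ at any endpoint not belonging to $I$. Therefore $\int_I\bar w\ge0$ if $0\notin I$, while
$$\int_I\bar w\ge-b(0)\ge-(\operatorname{Tr}M(0)-\operatorname{Tr}L)/\sigma^2\qquad\text{if }0\in I.$$

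On every component replace $(M,z,\bar w)$ by $(L,L(x-\bar x),0)$, where $x\in S$. These values agree with the old $M$ and $z$ at endpoints outside the component. So the new pair is Lipschitz, satisfies the same alternative, and has smaller maximal rank. This proves (3.8). □

## 4. Global convergence below the threshold

Lemma 3.2 comes from the positivity of $B_k$, and the recurrence for $\kappa_k$ plays the same role for its inverse. Using both matrices is an idea of Powell (1971). Here the two bounds together limit the variation of $J_k$.

**THEOREM 4.1.** *Let Assumption 2.1 hold with $\Gamma(D)<\Gamma_*$. For any positive definite $B_1$ and any $\phi_k\in[0,1]$, the method* (1.1)–(1.2) *with exact line searches either stops at a minimizer or satisfies $f_k\to\min f$ and $g_k\to0$.*

*Proof.* By compactness it suffices to exclude $\lim f_k>\min f$, so suppose that this holds. Scale $F$ and $h$ so that $1\le h\le\Gamma$ on $D$, where $1<\Gamma<\Gamma_*$. Then $Y_K\ge X_K\to\infty$. By the Cauchy–Schwarz inequality, (2.4) and Lemma 3.2,
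$$V_K^2\le P_{K+1}\sum_{k=1}^K\frac{(\Delta J_k)^2}{p_{k+1}}\le P_{K+1}(\kappa_1+Y_K)\le(1+o(1))X_KY_K. \tag{4.1}$$

Let $W$ be a primitive of $vh^{-4}+v^{-1}$, where $v>0$ is chosen to minimize $W(\Gamma)-W(1)$. By (1.6),
$$W(\Gamma)-W(1)=2\sqrt{(\Gamma-1)(1-\Gamma^{-3})/3}<2+2/\Gamma.$$
We can thus fix the additive constant so that $W(1)>-2$ and $W(\Gamma)<2/\Gamma$. Since $W'\ge2h^{-2}$, both $W+2/h$ and $W-2/h$ are nondecreasing. Hence there is $\vartheta\in(0,1)$ with
$$|W(h)|\le2\vartheta/h\qquad(1\le h\le\Gamma). \tag{4.2}$$
Put $W_k=W(h_k)$. From $(\Delta\gamma_k)^2\le\Delta h_k\int_{h_k}^{h_{k+1}}h^{-4}dh$ and $\Delta h_k=\delta_kJ_k$, we obtain
$$2\sqrt{X_KY_K}\le vX_K+Y_K/v\le\sum_{k=1}^KJ_k\,\Delta W_k. \tag{4.3}$$

We claim that the last sum is at most $2\vartheta V_K+O(1)$ for infinitely many $K$. If $J_KJ_{K+1}\le0$, then $|J_K|\le|\Delta J_K|$, and the bound follows from summation by parts and (4.2). If this happens only finitely often, $h_k$ is eventually monotone and $\sum|\Delta W_k|<\infty$. The bound then follows from $|J_k|\le|J_1|+\Gamma V_K$ for $k\le K$, after setting aside finitely many terms.

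Since $\vartheta<1$, the claim contradicts (4.1) and (4.3). □

## 5. A failing sequence above the threshold

The estimates of §4 are nearly equalities when $h_k$ travels between its extreme values in short steps, with $|J_k|$ constant. We now use the converse part of Lemma 2.1 to build such a sequence. Between the journeys we insert steps with very large $\delta_k$ that leave $h$ unchanged. These will supply the convexity and smoothness of $F$. In this section and the next, iterations are numbered from $0$.

Fix $\Gamma_0>\Gamma_*$ and $\eta\in(0,\frac12)$. We choose, in this order, a large even integer $\ell$, a small $\epsilon>0$ and a large integer $R$. Constants in $O(\cdot)$ depend only on $\Gamma_0$ and $\ell$. Constants $C$ may also depend on $\epsilon$ and $\eta$, but not on $R$ or on the iteration.

**The scalars.** Let $N=2\ell+1$. Cycle $i$ consists of the steps $iN\le k<(i+1)N$. In cycle $0$ put
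$$J_k=1\quad(1\le k\le\ell/2),\qquad J_k=-1\quad(\ell/2<k\le\ell),$$
and $J_k=0$ for the other $k\le N$. A step is *active* if $J_k\ne0$ and *neutral* otherwise. The active steps have $\delta_k=2(\Gamma_0-1)/\ell$. With $h_0=1$ and $\Delta h_k=\delta_kJ_k$, the number $h_k$ rises to $\Gamma_0$ and returns to $1$.

Summing over this cycle gives
$$V=\sum\gamma_{k+1}|\Delta J_k|=2+2/\Gamma_0,\qquad Y=\sum\delta_kJ_k^2=2(\Gamma_0-1).$$
The sum $X=\sum(\Delta\gamma_k)^2/\delta_k$ tends to $\frac23(1-\Gamma_0^{-3})$ as $\ell\to\infty$. By (1.6) we can fix $\ell$ so that
$$XY>V^2. \tag{5.1}$$

For $0\le k<N$ set
$$p_{k+1}=\varpi\,|\Delta J_k|/\gamma_{k+1}+\epsilon^4,$$
with $\varpi$ chosen so that $\sum\gamma_{k+1}^2p_{k+1}=X-\epsilon$. As $\epsilon\to0$ we have $\varpi\to X/V$, and
$$Y^*:=Y-\sum(\Delta J_k)^2/p_{k+1}\to Y-V^2/X>0.$$
Let
$$\theta=(1+\epsilon^2)^{-1},\qquad\omega_-=\theta^{\eta-1},\qquad\omega=\theta^{\eta/2-1},\qquad\omega_+=\theta^{\eta/4-1}.$$
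Then $1<\omega_-<\omega<\omega_+<1/\theta$ and $\theta\omega^2>1$. The neutral steps of cycle $0$ have $\delta_k=\Lambda:=(\theta\omega^2)^R$. In cycle $i$, multiply each $\delta_k$ by $\theta^i$, and each $J_k$ and $p_{k+1}$ by $\theta^{-i}$. The sequence $h_k$ is then periodic.

Define $\kappa_k$ by (2.4) with $\kappa_0=Y^*/\epsilon^2$, and define
$$b_0=1/\epsilon,\qquad b_{k+1}=b_k-\gamma_{k+1}^2p_{k+1}+(\Delta\gamma_k)^2/\delta_k.$$
These initial values give $\kappa_{k+N}=\kappa_k/\theta$ and $b_{k+N}=b_k/\theta$. In cycle $0$ we have $\kappa_k=\kappa_0+O(1)$ and $b_k=1/\epsilon+O(1)$.

**The vectors.** Let $n=3+R(\ell+1)$. We use fixed vectors $a,e$ with $a^Te=0$, and maintain the relations
$$a^Td_k=J_k,\qquad Z_k:=e+\gamma_kd_k\in E_k,\qquad|A_k|^2=\kappa_k,\qquad|Z_k|^2=b_k. \tag{5.2}$$
They imply $g_k^Te=\gamma_k$ and $\langle A_k,Z_k\rangle=\gamma_kJ_k$. We also maintain an orthonormal basis of the complement of $\operatorname{span}(A_k,Z_k)$ in $E_k$, which we call the *stock*.

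To start, take any basis of $\mathbf R^n$ and label its members $d_0,A_0,Z_0$ and the stock. Define $E_0$, its inner product, $a$ and $e$ so that (5.2) holds. Put $p_0=1$, and choose coordinates in which $B_0=I$. Let $x_0=0$, $x_{k+1}=x_k+\delta_kd_k$ and $h(x)=1+a^Tx$.

At step $k$ we take one vector $q_k$ from the stock and put
$$u_k=\xi_kA_k+\zeta_kZ_k+t_kq_k,\qquad t_k>0,$$
with coefficients determined by
$$\langle u_k,A_k\rangle=\Delta J_k,\qquad\langle u_k,Z_k\rangle=-\gamma_{k+1}p_{k+1},\qquad|u_k|^2=p_{k+1}.$$
In cycle $0$ we have $\Delta J_k=O(p_{k+1})$, and the first two equations give
$$\xi_k=O(\epsilon^2),\qquad\zeta_k=-\epsilon\gamma_{k+1}p_{k+1}+O(\epsilon^2),\qquad|\xi_kA_k+\zeta_kZ_k|=O(\sqrt\epsilon\,p_{k+1}). \tag{5.3}$$
So the third equation is solvable for small $\epsilon$. Later cycles differ only by scaling.

Now apply Lemma 2.1. We have
$$Z_{k+1}=(Z_k+\gamma_{k+1}u_k)+\Delta\gamma_k\,d_k,$$
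and the vector in parentheses lies in $E_k\ominus u_k$. Together with (2.4), this proves (5.2) for $k+1$. The unused stock remains orthonormal and orthogonal to $A_{k+1}$ and $Z_{k+1}$. We complete it by returning a unit vector $w_k\in\operatorname{span}(A_k,Z_k,q_k,d_k)$, choosing its sign in the same way in every cycle. At a neutral step, $w_k=\sqrt{\delta_k}\,d_k$.

The stock is used in the following order.

- Positions $0,\dots,\ell$ of cycle $i$ take the $\ell+1$ vectors returned by the neutral steps of cycle $i-R$. If $i<R$, they take vectors of the initial stock.
- Position $\ell+j$, for $1\le j\le\ell$, takes the vector returned at position $j$ of the same cycle. In cycle $0$ these positions have $t_k\le\epsilon^2$.

Let $Q_i$ consist of the vectors taken under the first rule, multiplied by $\theta^{-i/2}$. By the choice of $\Lambda$,
$$Q_{i+R}=\{\omega^Rd_m:m\text{ a neutral step of cycle }i\}. \tag{5.4}$$
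At the start of cycle $i$ we have the basis
$$d_{iN},\ A_{iN},\ e,\ Q_i,\ \dots,\ Q_{i+R-1} \tag{5.5}$$
of $\mathbf R^n$. The form $a^T$ vanishes on all its members except $A_{iN}$.

The scaling has the following consequence, which we call *periodicity*. For $iN\le k\le(i+1)N$, the vectors $d_k$ and $A_k$ are combinations of $d_{iN},A_{iN},e,Q_i$. Their coefficients depend on $k-iN$ but not on $i$ or $R$. The same holds for the values of $G_k^T=h_kg_k^T$ on these basis vectors. Indeed, within a cycle $\Lambda$ affects only the normalization of vectors that are not used in that cycle.

**LEMMA 5.1.** *For small $\epsilon$ the following hold.*

(a) *Let $k$ be in cycle $i$. Let the linear form $\psi$ vanish at $A_k$ and at those vectors of the stock at time $k$ that are taken during cycle $i$. Then*
$$\psi(d_m)=\psi(d_k)+O(\epsilon)(|\psi(e)|+|\psi(d_k)|),\qquad k\le m\le(i+1)N.$$
*If $k=iN$, then also*
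$$\psi(d_{(i+1)N}+\bar he)=\rho\,\psi(d_{iN}+\bar he), \tag{5.6}$$
*with constants $\rho\in(0,1)$ and $\bar h$, the latter within $O(\epsilon)$ of $[1,\Gamma_0]$.*

(b) *If $m<k$ and the steps $m,\dots,k-1$ are all active, then $G_k^Td_m=O(\sqrt\epsilon)$.*

*Proof.* By scaling we may work in cycle $0$.

(a) Normalize so that $|\psi(e)|+|\psi(d_k)|\le1$. At an active step, the coefficients of $w_m$ on $A_m,Z_m,q_m,d_m$ are $O(1)$. By (2.4), (5.3) and induction over at most $N$ steps, $\psi$ is $O(1)$ on $d_m$, $A_m$, $Z_m$ and the active $w_m$. At each step either $\psi(q_m)=0$ or $t_m\le\epsilon^2$. Therefore
$$\psi(u_m)=-\epsilon\gamma_{m+1}p_{m+1}\big(\psi(e)+\gamma_m\psi(d_m)\big)+O(\epsilon^2).$$
Summing gives both assertions, with
$$1-\rho=\epsilon\sum\gamma_m\gamma_{m+1}p_{m+1}+O(\epsilon^2),\qquad(1-\rho)\bar h=\epsilon\sum\gamma_{m+1}p_{m+1}+O(\epsilon^2).$$

(b) For $m<j\le k$ let $z_j=d_m+(g_j^Td_m)d_j\in E_j$. Then $z_{m+1}=d_m$ has norm $O(1)$. The vector $z_{j+1}$ is the projection of $z_j$ onto $E_j\ominus u_j$, plus $(y_j^Td_m)d_j$. By induction, $z_j$ is orthogonal to the unused members of $Q_0$. So for $j<k$, (2.3) and (5.3) give
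$$g_{j+1}^Td_m=-\langle\xi_jA_j+\zeta_jZ_j,z_j\rangle/p_{j+1}=O(\sqrt\epsilon)\,|z_j|,$$
and the norms $|z_j|$ remain $O(1)$. □

Put $\sigma_k=\theta^{k/N}$ and $S_{kj}=\sum_{k\le m<j}\delta_m$.

**LEMMA 5.2.** *Let $\epsilon'>0$. If $\epsilon$ is small enough and then $R$ is large enough, the sequence $x_k$ is bounded, $G_k$ has a limit $G_\infty$, and $\|G_k-G_\infty\|/\sigma_k^{1-\eta}$ is bounded. Moreover, for all $k<j$,*
$$G_k^T(x_k-x_j)\ge(1-\epsilon')S_{kj},\qquad|G_j^T(x_k-x_j)|\le\epsilon'S_{kj}. \tag{5.7}$$

*Proof. A fixed form on later steps.* For a linear form $\psi$ put $\mu_i=\psi(A_{iN})/\kappa_{iN}$ and $\psi_i=\psi-\mu_ia^T$, so that $\psi_i(A_{iN})=0$. Let
$$M_i=\max_{Q_i}|\psi|,\qquad m_i=|\psi(e)|+|\psi(d_{iN})|+M_i.$$
Periodicity, (5.4) and (5.6) give, for $k$ in cycle $i$,
$$|\psi_i(d_k)|\le Cm_i,\qquad|\mu_{i+1}-\mu_i|\le C\theta^im_i,\qquad M_{i+R}\le C\omega^Rm_i,$$
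$$|\psi(d_{(i+1)N})|\le|\psi(d_{iN})|+C(|\psi(e)|+M_i).$$
Suppose that $|\psi(e)|,|\psi(d_{i_0N})|\le1$, and that $M_i\le\omega_+^{i-i_0}$ for $i_0\le i<i_0+R$. Since $(\omega/\omega_+)^R$ is small, induction extends the last bound to all $i\ge i_0$ and gives
$$m_i\le C\omega_+^{i-i_0},\qquad|\mu_i-\mu_{i_0}|\le C\theta^{i_0}. \tag{5.8}$$
Now
$$\psi(s_k)=\delta_k\psi_i(d_k)+\mu_i\Delta h_k, \tag{5.9}$$
and the last terms sum to zero over a complete cycle. A small multiple of any form satisfies the hypotheses with $i_0=0$. As $\theta\omega_+<1$, the iterates are bounded.

Next take $\psi=G_k^T$, with $k$ in cycle $i$. It vanishes on $E_k$, and $\psi(e)=1$, $\psi(d_k)=-h_k$. By Lemma 5.1(a), $\psi(d_m)=-h_k+O(\epsilon)$ for $k\le m\le(i+1)N$. This proves the first inequality in (5.7) when $j\le(i+1)N$.

The form $\psi$ also vanishes on $Q_{i+1},\dots,Q_{i+R-1}$. Apply Lemma 5.1(a) to $\psi_{i'}$ for $i<i'<i+R$. By (5.6), $\psi(d_{i'N})$ lies between $\psi(d_{(i+1)N})$ and $-\bar h$. Hence $\psi_{i'}(d_m)\le-1+O(\epsilon)$ throughout these cycles.

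Furthermore $M_{i+R}\le2\Gamma_0\omega^R$ and $|\mu_{i+1}|\le C\theta^i$. So (5.8) applies to $\psi/(2\Gamma_0)$ with $i_0=i+1$. Summing (5.9), we find for $j>(i+1)N$ that
$$G_k^T(x_k-x_j)\ge(1-O(\epsilon))S_{kj}-C\theta^i-C\Lambda\theta^i(\theta\omega_+)^R.$$
Here $S_{kj}\ge\Lambda\theta^i$, because the last step of cycle $i$ is neutral. Since $\Lambda\to\infty$ as $R\to\infty$, the first inequality follows.

*Later gradients on a fixed vector.* Expand a vector $v$ in the basis (5.5). Let $c_i$ be the largest absolute value of its coordinates on $A_{iN}$ and $Q_i$. Let $c_i'$ be the absolute value of its coordinate on $d_{iN}$. The coordinate on $A_{iN}$ equals $\theta^ia^Tv/\kappa_0$.

The vectors $d_{(i+1)N},A_{(i+1)N},e$ and the neutral directions of cycle $i$ form a second basis of $\operatorname{span}(d_{iN},A_{iN},e,Q_i)$. The change of basis is independent of $i$ and $R$, and both bases contain $d_{iN}$ and $e$. Consequently:

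- $c_{i+1}'\le Cc_i$, and the coordinate on $e$ changes by at most $Cc_i$;
- the coordinates on $Q_{i+R}$ are at most $C\omega^{-R}(c_i+c_i')$, by (5.4);
- for $j$ in cycle $i$, $G_j^Tv$ differs from the coordinate on $e$ by at most $C(c_i+c_i')$.

Suppose that at the start of cycle $i_0$ the coordinates on $d_{i_0N},A_{i_0N},e$ are at most $1$ in absolute value, and those on each $Q_i$ are at most $\omega_-^{i_0-i}$. Since $(\omega_-/\omega)^R$ is small, induction gives $c_i+c_i'\le C\omega_-^{i_0-i}$. Hence $|G_j^Tv|\le C$ for $j\ge i_0N$, and $G_j^Tv$ converges, with error at most $C\omega_-^{i_0-i}$ in cycle $i$. Taking $i_0=0$ and a small multiple of an arbitrary $v$ proves the assertion about $G_\infty$.

Finally consider $G_j^T(x_j-x_k)=\sum_{k\le m<j}\delta_mG_j^Td_m$, and let $m$ lie in cycle $i$. There are three cases.

- If $m$ is neutral, then $G_j^Td_m=0$ for $m<j\le(i+R)N$. For later $j$, (5.4) and the preceding estimate give $|G_j^Td_m|\le C\omega^{-R}$.
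- If $m$ is active and a neutral step follows it before $j$, then $|G_j^Td_m|\le C$. These terms total at most $C\theta^i$ in cycle $i$, whereas that cycle contributes at least $\Lambda\theta^i$ to $S_{kj}$.
- For the other active $m$, Lemma 5.1(b) applies.

The sum is therefore at most $(C\omega^{-R}+C/\Lambda+O(\sqrt\epsilon))S_{kj}$ in absolute value. □

## 6. The objective function

The inequalities (5.7) leave room for a convex numerator. We obtain it by the familiar device of a regularized maximum. From here on, constants may depend on all the parameters of §5.

**THEOREM 6.1.** *Let $\Gamma>\Gamma_*$, $0<\alpha<1/\Gamma_*$, and let $r\ge2$ be an integer. There are a dimension $n$, a starting point and a function $f=F/h$ satisfying Assumption 2.1, with $F\in C^r$ and $\Gamma(D)\le\Gamma$, such that the following hold.*

(i) *The function $f$ has exactly one stationary point. It is the global minimizer, and the Hessian there is positive definite.*

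(ii) *Started with the identity matrix, the method* (1.1)–(1.2) *with exact line searches and any $\phi_k\in[0,1]$ has $\inf_k\|g_k\|>0$.*

(iii) *The minimizer on each search line is unique, and each step satisfies* (1.3) *for every $\beta\in(\alpha,1)$.*

*Proof.* Choose $\Gamma_*<\Gamma_0<\min(\Gamma,1/\alpha)$, $\eta=1/(r+2)$ and $0<\epsilon'<\min(\alpha,1-\alpha\Gamma_0)$. Take the sequence of Lemma 5.2, and define
$$f_k=\alpha\sum_{m\ge k}\delta_m,\qquad F_k(x)=f_kh(x)+G_k^T(x-x_k)+c_1\sigma_k\Big(\sqrt{1+\|x-x_k\|^2}-1\Big).$$
If the last term is omitted, $F_j(x_j)-F_k(x_j)$ equals $(f_j-f_k)h_j-G_k^T(x_j-x_k)$. By (5.7), this is at least $(1-\epsilon'-\alpha\Gamma_0)S_{kj}$ when $k<j$, and at least $(\alpha-\epsilon')S_{jk}$ when $j<k$. The iterates are bounded and $\delta_k$ is comparable to $\sigma_k$. So for small $c_1>0$ there is $c_2>0$ with
$$F_j(x_j)-F_k(x_j)\ge c_2\sigma_{\min(j,k)}\qquad(j\ne k). \tag{6.1}$$
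Each $F_k$ is strictly convex. Uniformly on $\mathbf R^n$ we have $\nabla F_k=G_\infty+O(\sigma_k^{1-\eta})$, and each higher derivative is $O(\sigma_k)$.

*Interpolation.* Let $\chi$ be convex and $C^\infty$, with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Put
$$u\vee_\tau v=v+\tau\chi((u-v)/\tau).$$
This function is convex and nondecreasing in $u$ and $v$. It lies between $\max(u,v)$ and $\max(u,v)+\tau$, and equals the maximum when $|u-v|\ge\tau$. Choose $\tau_k$ proportional to $\sigma_k$, with $\sum_{m\ge k}\tau_m\le c_2\sigma_k/2$. For an integer $K$, define convex functions
$$H_K=F_K,\qquad H_k=H_{k+1}\vee_{\tau_k}F_k\quad(0\le k<K).$$
Let $j\le K$. By (6.1), near $x_j$ we have $H_j=F_j$, and $H_k=H_{k+1}$ for all $k<j$. The neighborhood can be taken independent of $K$, because the $F_k$ have a common Lipschitz constant.

The gradient of $H_{k+1}$ is a convex combination of the $\nabla F_m$ with $m>k$. Hence $\nabla(H_{k+1}-F_k)=O(\sigma_k^{1-\eta})$. We claim that, uniformly in $K$,
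$$\|\nabla^mH_k\|_\infty=O(\sigma_k^{1-m\eta})\qquad(2\le m\le r+1).$$
Assume this for orders below $m$. By the chain rule, $\nabla^mH_k$ is the sum of $\chi'\nabla^mH_{k+1}+(1-\chi')\nabla^mF_k$ and finitely many further terms. Each of these contains $\tau_k^{1-s}\chi^{(s)}$, with $s\ge2$, times $s$ derivatives of $H_{k+1}-F_k$ whose orders total $m$. Thus
$$\|\nabla^mH_k\|_\infty\le\|\nabla^mH_{k+1}\|_\infty+O(\sigma_k^{1-m\eta}).$$
As $m\eta<1$, summing a geometric series proves the claim.

Let $K\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the functions $H_0$ converges to a convex $C^r$ function $H$. It has bounded gradient and equals $F_k$ near each $x_k$.

*The level set.* Choose $\varsigma\in(0,\frac12)$ with $(\Gamma_0+2\varsigma)/(1-2\varsigma)\le\Gamma$, and $L>\sup\|x_k\|$. Let $F$ be $H$ plus a large multiple of
$$(1-\varsigma-h)_+^{r+1}+(h-\Gamma_0-\varsigma)_+^{r+1}+(\|x\|^2-L^2)_+^{r+1}.$$
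This changes nothing near the iterates. If the multiple is large enough, then $F>1+f_0|h|$ outside the compact set
$$D_1=\{x:1-2\varsigma\le h(x)\le\Gamma_0+2\varsigma,\ \|x\|\le L+1\}.$$
So $D\subset D_1$ and $\Gamma(D)\le\Gamma$.

*The minimizer.* At a cluster point of the iterates, $F=0$ and $e^T\nabla F=1$. Hence $F(x_*)<0$ at some $x_*\in D_1$. Take $m_1>0$ with $F(x_*)<-m_1h(x_*)$. Take $m_2>0$ so small that $-m_1h+m_2\|x-x_*\|^2$ is negative on $D_1$. Replace $F$ by
$$F\vee_\tau\big(-m_1h+m_2\|x-x_*\|^2\big),$$
with $\tau$ small. This does not decrease $F$, and does not change it near the iterates. Now $f\ge-m_1+m_2\|x-x_*\|^2/h$, with equality near $x_*$. Together with (1.5), this proves (i).

*The iteration.* We have $f(x_k)=f_k$ and $\nabla f(x_k)=G_k/h_k=g_k$. On the $k$th search line, the convex function $F-f_{k+1}h$ has value and derivative zero at $x_{k+1}$, and is strictly convex nearby. Thus $x_{k+1}$ is the unique minimizer of $f$ on that line. By Lemma 2.1 and Dixon's theorem, every method in (ii) generates the sequence $x_k$, and $g_k^Te=\gamma_k\ge1/\Gamma_0$. Finally, $f_k-f_{k+1}=\alpha\delta_k$ and $g_{k+1}^Ts_k=0$, which gives (1.3). □

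The example can be extended from $D$ to all of $\mathbf R^n$. Take smooth nondecreasing functions $\psi_1,\psi_2$ with $\psi_1'+\psi_2'>0$ such that

- $\psi_1(t)=t$ and $\psi_2(t)=0$ for $t\le f_0+1$;
- $\psi_1$ is constant for $t\ge f_0+2$;
- $\psi_2(f_0+2)<1$ and $\psi_2(t)\to\infty$ as $t\to\infty$.

Recall that $F>1$ where $h\le0$. For $x\notin D$, the equation $F(x)=\psi_1(t)h(x)+\psi_2(t)$ therefore has exactly one root $t>f_0$, and this root is simple. Taking it as the function value gives a $C^r$ function on $\mathbf R^n$ that agrees with $f$ near $D$. Its level sets are compact and convex, and $x_*$ is its only stationary point.

## 7. Final remarks

By (1.5), the function of Theorem 6.1 satisfies $\nabla f(x)^T(x-x_*)\ge(f(x)-f(x_*))/\Gamma$ on $D$. It also grows quadratically away from $x_*$, so $\|\nabla f\|^2$ dominates a positive multiple of $f-f(x_*)$ on $D$. These inequalities, compact convex level sets and any finite degree of smoothness are thus not enough, even together, to replace convexity in the global convergence theorems of Byrd, Nocedal and Yuan (1987), for any value of $\phi$.

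Several questions remain. We have not decided the case $\Gamma(D)=\Gamma_*$. The dimension in Theorem 6.1 is large and depends on the parameters, so in a fixed dimension the threshold may be higher. By Powell (2000), at least three variables are needed. For arbitrary steps satisfying (1.3) with $\alpha<1/\Gamma_*$, we have shown only that the threshold is at most $\Gamma_*$. The example does not address line searches that accept the unit steplength whenever they can.
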